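# Uniform Convergence of Least-Squares Approximations with Restricted Range

Claude

*Autonomous unpublished manuscript*

## 1. Introduction

This paper concerns the behavior, as $n\to\infty$, of the solution $h_n$ of the restricted range problem

$$\underset{h\in\mathcal T_n}{\text{minimize}}\ \int w|f-h|^q\quad\text{subject to}\quad v\le h\le u. \tag{1.1}$$

The data are continuous and $2\pi$-periodic, $w>0$, $v<u$, and $\mathcal T_n$ is the space of real trigonometric polynomials of degree at most $n$. Least squares is the case $q=2$. Taking $u=+\infty$ gives positive approximation when $v=0$ and one-sided approximation when $v=f$. Without constraints, and with $q=2$ and $w=1$, the solution is the Fourier sum $S_nf$. Its uniform error is governed by the Dini–Lipschitz test and by Fejér's formula $\|S_n\|\sim(4/\pi^2)\log n$. We ask what becomes of these two facts under the constraints.

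Levasseur and Lewis [9] characterized the solution, for even $q$ and a fixed Chebyshev space, by multipliers at the points where it touches a barrier. Such problems arise in filter design [1, 10, 12] and in structure-preserving computation [2, 13]. Results on the existence of good constrained approximants, such as [4, 8], give bounds for the $L_q$ error of $h_n$. For the uniform error, the only general tool we know in the literature is Jackson's comparison of norms on $\mathcal T_n$ (see [6, Section 6.2]). It loses a factor $n^{1/q}$, so for least squares it requires a Hölder exponent above $1/2$.

Our first result (Theorem 1) is a convergence theorem, with a rate, for $2\le q<\infty$. Suppose that the moduli of continuity of $f$ and $w$ are $o(1/\log(1/t))$ and that those of the finite barriers are $o(1/\log^2(1/t))$. Then $h_n$ converges uniformly to $\max(v,\min(f,u))$. The second logarithm cannot be removed (Theorem 3). In particular, there are functions with uniformly convergent Fourier series whose one-sided least-squares approximations are unbounded.

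Our second result (Theorem 2) is the analog of Fejér's formula, for $w=1$. The Lebesgue constant of best one-sided $L_q$ approximation, $1\le q<\infty$, is asymptotic to

$$\frac{8}{(2q-1)^2\pi^2}\,\log^2 n .$$

That of positive least-squares approximation is asymptotic to $(8/3\pi^2)\log n$, two thirds of the unconstrained value.

The proofs multiply the residual measure of [9] by $h_n$, by $h_n'$, and by translates of $h_n$. Forming an analytic function from an extremal function and its dual is a device from the theory of Hardy spaces [5, Chapter 8]. Testing with derivatives and translates, and then rescaling to a Liouville theorem, is borrowed from the regularity theory of variational inequalities. The link between one-sided $L_1$ approximation and quadrature, which we use when $q=1$, is classical [3].

## 2. The Convergence Theorem

We begin with the hypotheses, prove three lemmas, and then derive the error estimate. Let $\mathbb T=\mathbb R/2\pi\mathbb Z$.

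$\mathrm H_1$: $2\le q<\infty$.

$\mathrm H_2$: $f$ and $w$ are real continuous functions on $\mathbb T$, and $w>0$ is normalized by $\min w=1$.

$\mathrm H_3$: $v<u$, and each of $v,u$ is either a real continuous function on $\mathbb T$ or is absent ($v\equiv-\infty$, $u\equiv+\infty$).

Put
$$g=\max(v,\min(f,u)),\qquad \delta=\min(u-v),\qquad D=\max(u-v)/\delta,$$
with $\delta=\infty$ and $D=1$ if a barrier is absent. We write $\omega(\varphi,t)$ for the modulus of continuity, taken to be zero for an absent barrier. Integrals and convolutions refer to $dt/2\pi$, and functions are identified with measures. The symbol $\|\cdot\|$ denotes the uniform norm, and $|t|$ is the distance from $t$ to $2\pi\mathbb Z$. Constants $c,C$ depend only on $q$, $\max w$ and $D$, unless a subscript indicates more.

We use the inequalities of Jackson, Bernstein and Nikolskii, and the following bounds for the conjugate function [14]:

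$$\|\widetilde T'\|\le n\|T\|,\qquad \|\widetilde T\|\le C\log n\,\|T\|\qquad(T\in\mathcal T_n,\ n\ge2). \tag{2.1}$$

For $m\ge1$ and $r>1$ let $\kappa_{m,r}(t)=m(1+m|t|)^{-r}$. Then

$$\kappa_{m,r}*\kappa_{m',r'}\asymp\kappa_{m,r}\qquad(m'\ge m,\ r'\ge r). \tag{2.2}$$

Let $V_m$ be the kernel with Fourier coefficients $\chi(k/m)$, where $\chi$ is a fixed smooth even function equal to $1$ on $[-1,1]$ and to $0$ off $[-2,2]$. By Poisson summation, $|V_m^{(j)}|\le C_{j,r}m^j\kappa_{m,r}$. Convolving $\kappa_{m,r}$ with the normalized square of $V_{m/4}$ gives, for $m\ge4$, a polynomial of degree at most $m$ comparable to $\kappa_{m,r}$.

Given $L\ge2$ and $n\ge4L$, we put $m=n/L$ and $\kappa=\kappa_{m,q+2}$. We choose in this way a polynomial $K$ of degree at most $m$ with

$$K\asymp\kappa_{m,2q+2},\qquad \int K=1,\qquad |K'|\le CmK .$$

Finally, let $\psi(s)=|s|^{q-1}\operatorname{sgn}s$. The first lemma is the necessity part of [9, Theorems 2 and 3], in the form we need.

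**LEMMA 1.** *Suppose that some $p\in\mathcal T_n$ satisfies $v<p<u$, and let $h$ solve (1.1). There is a real measure $\mu=\mu_+-\mu_-$, with $\mu_+\ge0$ supported on $\{h=v\}$ and $\mu_-\ge0$ supported on $\{h=u\}$, such that*
$$R=w\,\psi(h-f)-\mu$$
*annihilates $\mathcal T_n$. This holds for all $q>1$, and also for $q=1$ and $v=f$ if $\psi$ is read as $1$.*

*Proof.* Consider the functionals $\phi\mapsto\phi(t)$ with $h(t)=v(t)$ and $\phi\mapsto-\phi(t)$ with $h(t)=u(t)$. They form a compact set and are positive at $p-h$, so they generate a closed convex cone.

If $\phi\mapsto\int w\psi(h-f)\phi$ were outside this cone, it would be negative at some $\phi$ where all the generators are nonnegative. Adding a small multiple of $p-h$ to $\phi$ makes the generators positive. Then $h+\theta\phi$ is admissible and better than $h$ for small $\theta>0$, a contradiction. ∎

**LEMMA 2.** *Let $h\in\mathcal T_n$, and let $R$ be a real measure annihilating $\mathcal T_n$. Put*
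$$N=\sup_x\Big[(\kappa*|R|)(x)\,\inf_{\gamma\in\mathbb R}\int\kappa(x-t)|h(t)-\gamma|\Big].$$

(a) *There is an algebraic polynomial $F$ of degree at most $m$, with $F(0)=0$, such that on the unit circle*
$$\operatorname{Im}F=n^{-1}K*(h'R),\qquad |\operatorname{Re}F-K*(hR)|\le CN/L .$$

(b) *If $j$ is an integer and $h_\pm=h(\cdot\pm2\pi j/n)$, then*
$$|K*((2h-h_+-h_-)R)|\le Cj^2L^{-2}\,\|h\|\,\|\kappa*|R|\|.$$

*Proof.* We have $R=R_++\overline{R_+}$, where $R_+=\sum_{k>n}\widehat R(k)e^{ikx}$. Let $\phi$ be a complex trigonometric polynomial of degree at most $n$. Then $e^{inx}\phi$ has only nonnegative frequencies and $e^{-inx}R_+$ has only positive ones. Since $K$ discards frequencies above $m$,

$$K*(\phi R_+)=K*(A_\phi B),\qquad A_\phi=V_m*(e^{inx}\phi),\quad B=V_m*(e^{-inx}R).$$

Note that $|B|\le C\kappa*|R|$. Write $A=A_h$.

For (a), take $F=(2i/n)K*(h'R_+)$. It has only positive frequencies and the stated imaginary part. As $A_{h'+inh}=A'$,
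$$F=2K*(hR_+)+(2i/n)K*(A'B).$$
Subtracting a constant from $h$ does not change $A$, so $|A'B|\le CmN$. This proves (a).

For (b), take $\phi=2h-h_+-h_-$. Then $A_\phi$ is, up to sign, the second difference of $A$ with step $2\pi j/n$, and $\|A''\|\le Cm^2\|h\|$. ∎

Put $\omega_n=\omega(f,1/n)+\omega(v,1/n)+\omega(u,1/n)$. Each of $f$, $g$ and the finite barriers changes by at most $\omega_n(1+n|t-x|)$ between $x$ and $t$.

**LEMMA 3.** *Let $h$ and $\mu$ be as in Lemma 1, and let $e=h-g$. If $\omega_n\le c\delta$, then*
$$\kappa*|\mu|\le C\,\kappa*|h-f|^{q-1}+C\delta^{-1}\kappa*(|e|\,|\mu|).$$

*Proof.* Choose $k\in\mathcal T_n$ with $k\asymp\kappa_{n,q+3}$. Since $k*R=0$, we have $|k*\mu|\le Ck*|h-f|^{q-1}$. If a barrier is absent, $\mu$ has one sign, and convolving with $\kappa$ finishes the proof.

Otherwise fix $x$. One of $u(x)-g(x)$ and $g(x)-v(x)$ is at least $\delta/2$; say the first. On the support of $\mu_-$,
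$$|e(t)|=u(t)-g(t)\ge\delta/2-2\omega_n(1+n|t-x|).$$
Since $|\mu|=\mu+2\mu_-$, we get at $x$
$$k*|\mu|\le Ck*|h-f|^{q-1}+4\delta^{-1}k*(|e|\,|\mu|)+C\delta^{-1}\omega_n\,\kappa_{n,q+2}*|\mu| .$$
The other case gives the same inequality. Convolve with $\kappa$, apply (2.2), and absorb the last term. ∎

The size of the error will be measured by

$$\xi_n=\omega\Big(f,\frac1n\Big)\log n,\qquad \eta_n=\Big[\omega\Big(v,\frac1{n\log n}\Big)+\omega\Big(u,\frac1{n\log n}\Big)\Big]\log^2n .$$

**THEOREM 1.** (Convergence). *Assume $\mathrm H_1$–$\mathrm H_3$. There are positive constants $c,C,n_0$, depending only on $q$, $\max w$ and $D$, with the following property. If*
$$n\ge n_0,\qquad \omega(w,1/n)\log n\le c,\qquad \xi_n+\eta_n\le c\delta,$$
*then (1.1) has a unique solution $h_n$, and*

$$\|g-h_n\|\le C\big(\xi_n+\eta_n+\|f-g\|^{1-1/q}\eta_n^{1/q}\big). \tag{2.3}$$

*Proof.* We have $\omega_n\le C(\xi_n+\eta_n)$, so Jackson's theorem gives a polynomial strictly between the barriers. Thus a solution $h$ exists, it is unique by strict convexity, and Lemma 1 applies.

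Put $e=h-g$ and $d=|f-g|$. Since $e(g-f)\ge0$ and $e\mu\le0$, we have $|h-f|=|e|+d$, and
$$G:=eR=w|e|(|e|+d)^{q-1}+|e|\,|\mu|$$
is a positive measure. Define $M\ge0$ by $M^q=\|K*G\|$. Every arc of length $1/m$ has $G$-measure at most $CM^q/m$, and hence
$$\kappa_{m,2}*G\le CM^q. \tag{2.4}$$

For $j=0,1,2$, the identity $h-g(x)=V_n*(h-g(x))$ gives

$$\Big|\frac{d^j}{dt^j}\big(h(t)-g(x)\big)\Big|_{t=x}\le CLn^j\int\kappa(x-t)|h(t)-g(x)|. \tag{2.5}$$

By (2.4), (2.5) and Hölder's inequality, $\|e\|\le C_L(M+\omega_n)$. It therefore suffices to bound $M$ by the right side of (2.3), for one fixed $L$.

We shall choose first $L$ large and then $c_1$ small. Put $\varepsilon=c_1/\log n$; we may assume $\varepsilon L^q\le1$. Define
$$s(x)=M+d(x),\qquad a(x)=\min\big(M^q/s(x)^{q-1},\ \delta\big),\qquad \eta=\omega(v,\varepsilon/n)+\omega(u,\varepsilon/n).$$
Suppose that $M$ exceeds a sufficiently large multiple of the bracket in (2.3). If the constant $c$ of the theorem is small in terms of $c_1$, we then have

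$$\omega_n\le\varepsilon\min(M,\delta),\qquad \eta\le\varepsilon^2\min_x a(x),\qquad \omega(w,1/n)\le\varepsilon. \tag{2.6}$$

We show that (2.6) is impossible with $M>0$. Note that $a\le M\le s$ and $as^{q-1}\le M^q$.

*Step 1. Local bounds.* Write $\zeta=1+m|t-x|$ and $\tau=1+n|t-x|\le L\zeta$. By (2.6), $|d(t)-d(x)|\le2M\zeta$. Hence

$$s(t)\le3\zeta s(x),\qquad a(t)\le(3\zeta)^{q-1}a(x). \tag{2.7}$$

We claim that

$$|g(t)-g(x)|\le C\varepsilon\,a(x)\,\tau^q. \tag{2.8}$$

If $d(x)>\omega_n\tau$, then $g$ agrees with the same barrier at $t$ and at $x$. The left side of (2.8) is then at most $2\eta\tau/\varepsilon\le2\varepsilon a(x)\tau$. Otherwise $s(x)\le2M\tau$, so $a(x)\ge(2\tau)^{1-q}\min(M,\delta)$, while the left side is at most $\omega_n\tau$. This proves (2.8).

Let $G_0=|e|(|e|+d)^{q-1}\le G$. Separating the cases $|e|\ge M$ and $|e|<M$ shows that
$$|e|s^{q-1}\le C(G_0+M^q),\qquad |h-f|^{q-1}\le s^{q-1}+G_0/M .$$
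Also $|e|\le D\delta$. With (2.4) and (2.7), these give $\kappa*|e|\le Ca$ and $\kappa*|h-f|^{q-1}\le Cs^{q-1}$. By (2.8) and Lemma 3, therefore,

$$\int\kappa(x-t)|h(t)-g(x)|\le Ca(x),\qquad (\kappa*|R|)(x)+(\kappa*|\mu|)(x)\le CM^q/a(x). \tag{2.9}$$

From (2.5) we obtain

$$|e|\le CLa,\qquad |h'|\le CLna,\qquad |h''|\le CLn^2a. \tag{2.10}$$

*Step 2. The real part.* Let $F$ be given by Lemma 2. By (2.9), $N\le CM^q$. Since $K*R=0$,
$$K*(hR)(x)=K*G(x)+\int K(x-t)\big(g(t)-g(x)\big)\,dR(t).$$
Hence (2.8) and (2.9) give

$$\|\operatorname{Re}F-K*G\|\le(C/L+C_L\varepsilon)M^q. \tag{2.11}$$

*Step 3. The imaginary part.* At a point $t$ of the support of $\mu_+$ we have $h(t\pm\varepsilon/n)\ge h(t)-\eta$. On the support of $\mu_-$ we have $h(t\pm\varepsilon/n)\le h(t)+\eta$. In both cases Taylor's formula, (2.10) and (2.6) give
$$|h'(t)|/n\le\eta/\varepsilon+CL\varepsilon a(t)\le C_L\varepsilon a(t).$$
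By (2.7) and (2.9), it follows that $\|K*(h'\mu)\|\le C_Ln\varepsilon M^q$.

The remaining part of $h'R$ is nearly a derivative. Put $\mathcal E(\alpha,\beta)=(|\alpha+\beta|^q-|\beta|^q)/q$ and
$$E(t)=w(t)\,\mathcal E\big(h(t)-g(t),\,g(t)-f(t)\big),\qquad E_x(t)=w(x)\,\mathcal E\big(h(t)-g(x),\,g(x)-f(x)\big).$$
Then $0\le E\le G$ and $E_x'(t)=w(x)h'(t)\psi(h(t)-f(x))$.

On the segment joining the two arguments of $\mathcal E$, the bounds (2.6)–(2.8) and (2.10) give
$$|\alpha|\le C_La(x)\zeta^q,\qquad |\alpha|+|\beta|\le C_Ls(x)\zeta .$$
Along it, $\alpha$ changes by at most $C_L\varepsilon a(x)\zeta^q$ and $\beta$ by at most $C_L\varepsilon s(x)\zeta$. Since $q\ge2$,
$$|\partial_\alpha\mathcal E|\le(|\alpha|+|\beta|)^{q-1},\qquad |\partial_\beta\mathcal E|\le C|\alpha|(|\alpha|+|\beta|)^{q-2}.$$
Moreover $|w(t)-w(x)|\le\varepsilon L\zeta$ and $|f(t)-f(x)|\le\varepsilon Ls(x)\zeta$. The mean value theorem now yields
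$$|E(t)-E_x(t)|+n^{-1}\big|(h'w\,\psi(h-f))(t)-E_x'(t)\big|\le C_L\varepsilon M^q\zeta^{2q}.$$
Integrate against $K(x-t)$, and integrate by parts in the term containing $E_x'$. We find

$$\operatorname{Im}F=n^{-1}(K*E)'+T,\qquad \|T\|\le C_L\varepsilon M^q, \tag{2.12}$$

where $T$ has degree at most $m$.

*Step 4. Conclusion.* As $F(0)=0$, its real part is minus the conjugate of its imaginary part. Also $\|K*E\|\le M^q$. Thus (2.1) and (2.12) give
$$\|\operatorname{Re}F\|\le(1/L+C_L\varepsilon\log n)M^q.$$
Together with (2.11), this gives $M^q\le(C/L+C_Lc_1)M^q$. That is false when $L$ is large and $c_1$ is small. The proof is complete. ∎

**COROLLARY 1.** *Assume $\mathrm H_1$–$\mathrm H_3$. Suppose that, as $t\to0$,*
$$\omega(f,t)+\omega(w,t)=o\big(1/\log(1/t)\big),\qquad \omega(v,t)+\omega(u,t)=o\big(1/\log^2(1/t)\big).$$
*Then $h_n\to g$ uniformly. If in addition $v\le f\le u$, and $f$ and the finite barriers belong to $\operatorname{Lip}\alpha$ with $0<\alpha\le1$, then*
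$$\|f-h_n\|=O(n^{-\alpha}\log^{2-\alpha}n).$$

**COROLLARY 2.** *Assume $\mathrm H_1$–$\mathrm H_3$, with $w=1$ and with constant or absent barriers. Then $\|g-h_n\|\le C\omega(f,1/n)\log n$ for $n\ge n_0$.*

*Proof.* Here $\eta_n=0$. If $\xi_n\le c\delta$, apply Theorem 1. If not, use $\|g-h_n\|\le\delta$. ∎

When the data are even, so is $h_n$. These results therefore apply to cosine polynomials on $[0,\pi]$, and to algebraic polynomials on $[-1,1]$ with weight $w(x)(1-x^2)^{-1/2}$.

## 3. The Lebesgue Constants

In this section $w=1$, $u=+\infty$ and $1\le q<\infty$. Lemma 2 and the kernels of Section 2 do not require $q\ge2$.

Let $\Lambda_n^{(q)}$ be the supremum of $\|h\|$ over all continuous $f$ with $\|f\|\le1$ and all solutions $h$ of (1.1) with $v=f$. The solution is unique if $q>1$; for $q=1$ it need not be (cf. [11]). Let $\Lambda_n^+$ be the corresponding supremum for $q=2$ and $v=0$.

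**THEOREM 2.** (Lebesgue constants). *For each fixed $1\le q<\infty$, as $n\to\infty$,*
$$\Lambda_n^{(q)}\sim\frac{8}{(2q-1)^2\pi^2}\log^2n,\qquad\qquad \Lambda_n^+\sim\frac{8}{3\pi^2}\log n .$$

Put
$$c_q=\int(1-\cos t)^q=\frac{2^q\,\Gamma(q+1/2)}{\sqrt\pi\,\Gamma(q+1)},\qquad\text{so that}\qquad \frac{c_q}{c_{q-1}}=\frac{2q-1}{q}.$$

For the upper bounds we consider a sequence of solutions $h$, with $n\to\infty$ and $M=\|h\|\to\infty$. There are two cases.

*Case 1 (one-sided).* After adding $1$ to $f$ and $h$, we have $0\le f\le2$ and $h\ge f$. Put $y=(h-f)^{q-1}$, with $0^0=1$.

*Case 2 (positive).* Here $q=2$, $|f|\le1$ and $h\ge0$. Put $y=h-f$.

In both cases $h\ge0$, and Lemma 1 gives a measure $\mu\ge0$ such that $R=y-\mu$ annihilates $\mathcal T_n$. We have $h\le2$ on the support of $\mu$, and $y=h^{q-1}+o(M^{q-1})$ uniformly. Testing $R$ with Fejér's kernel shows that arcs of length $1/n$ have $\mu$-measure at most $CM^{q-1}/n$. Hence $\kappa*|R|\le CM^{q-1}$. All $o$-terms below refer to $n\to\infty$ with $L$ fixed.

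**LEMMA 4.** *For any points $x_n$, a subsequence of the functions $s\mapsto h(x_n+s/n)/M$ converges locally uniformly, with all derivatives, to a function $\rho_0(1-\cos(s-s_0))$ with $\rho_0\ge0$.*

*Proof.* By Bernstein's inequality, a subsequence converges in this sense to an entire function $Y$. It is nonnegative on the real line, and $|Y(z)|\le e^{|\operatorname{Im}z|}$. We may assume $Y\not\equiv0$.

We may also assume that the images of $nM^{1-q}\mu$ under $t\mapsto n(t-x_n)$ converge vaguely to a measure $\nu$. These images have uniformly bounded mass on unit intervals. Since $K*\mu(x_n)=K*y(x_n)$ is bounded below by a positive multiple of $M^{q-1}$, we have $\nu\ne0$.

Fix $j$ and let $\phi=2h-h_+-h_-$, as in Lemma 2(b). By convexity,
$$\phi\,h^{q-1}\ge(2h^q-h_+^q-h_-^q)/q .$$
Bernstein's inequality for $K*h^q$ therefore gives $K*(\phi y)\ge-C_jM^q/L^2-o(M^q)$. Since $K*(h\mu)=O(M^{q-1})$, Lemma 2(b) yields
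$$K*\big((h_++h_-)\mu\big)\le C_jM^q/L^2+o(M^q).$$
Now $K(t)\ge cn/L$ for $|t|\le L/n$. In the limit, then,
$$\int_{|s|<L}\big[Y(s+2\pi j)+Y(s-2\pi j)\big]\,d\nu(s)\le C_j/L .$$

Let $L\to\infty$ and choose $s_0$ in the support of $\nu$. Then $Y$ vanishes on $s_0+2\pi\mathbb Z$, and it does so to second order because $Y\ge0$. The quotient $Y(z)/(1-\cos(z-s_0))$ is entire and bounded, hence constant. ∎

*Proof of the upper bounds in Theorem 2.* Fix a large $L$ and put $\rho=K*h\ge0$. Convolution with $K$ replaces any $2\pi/n$-periodic function by its mean. The mass of $K$ outside $|t|\le S/n$ tends to zero as $S\to\infty$, uniformly in $n$. Hence Lemma 4 implies that, uniformly on $\mathbb T$,

$$\begin{aligned}
h&\le2\rho+o(M), & K*h^q&=c_q\rho^q+o(M^q),\\
K*|h'|&=\tfrac2\pi n\rho+o(nM),\qquad & K*\mu&=c_{q-1}\rho^{q-1}+o(M^{q-1}).
\end{aligned} \tag{3.1}$$

It also implies that $|h''(t)|\le n^2(\rho(x)+o(M))$ for $|t-x|\le S/n$, for each fixed $S$.

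Let $F$ be given by Lemma 2. Subtract from it the polynomial which vanishes at $0$ and has imaginary part $(K*h^q)'/(qn)$ on the circle, and call the result $\Phi$. By (2.1), Lemma 2 and (3.1), for large $n$,

$$|\operatorname{Re}\Phi-c_q\rho^q|\le CM^q/L,\qquad \operatorname{Im}\Phi=n^{-1}K*\big(h'(y-h^{q-1})-h'\mu\big). \tag{3.2}$$

In Case 2 we have $h'\mu=0$, and so
$$|\operatorname{Im}\Phi|\le\tfrac2\pi\rho+o(M).$$

In Case 1 we use $|h'|\le n(2Mh)^{1/2}$, which holds because $h\ge0$ and $|h''|\le n^2M$. For $q>1$ it gives
$$|h'(y-h^{q-1})|\le CnM^{1/2}(1+h)^{q-3/2}=o(nM^{q-1/2}),$$
and for $q=1$ this term vanishes. On the support of $\mu$ we have $h\le2$, so $|h'|\le2nM^{1/2}$. At those points of the support which lie within $S/n$ of $x$, Taylor's formula improves this to $|h'|\le2n(\rho(x)+o(M))^{1/2}$. Consequently
$$|\operatorname{Im}\Phi|\le2c_{q-1}\rho^{q-1/2}+o(M^{q-1/2}).$$

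Put $\Psi=\Phi+C_1M^q/L$, with $C_1$ so large that $X=\operatorname{Re}\Psi\ge c_q\rho^q+M^q/L$ on the circle. In both cases
$$|\operatorname{Im}\Psi|\le(\gamma+o(1))X^{1-\alpha},$$
where
$$\alpha=\frac1{2q},\ \ \gamma=2c_{q-1}c_q^{\alpha-1}\quad\text{(Case 1)},\qquad\qquad \alpha=\frac12,\ \ \gamma=\frac2\pi c_2^{-1/2}\quad\text{(Case 2)}.$$
Since $|\operatorname{Im}\Psi^\alpha|\le\alpha X^{\alpha-1}|\operatorname{Im}\Psi|$ on the circle, $\Psi^\alpha$ maps the disk into a horizontal strip of half-width $\alpha\gamma+o(1)$. Its value at $0$ is real, so Schwarz's lemma gives

$$|\Psi(z)|^\alpha\le(C_1M^q/L)^\alpha+\Big(\frac{2\alpha\gamma}\pi+o(1)\Big)\log\frac{1+|z|}{1-|z|}. \tag{3.3}$$

Take $z=(1-1/n)e^{ix}$, where $h(x)=M$. By (3.1), (3.2) and Bernstein's inequality for $\Psi$, we have $|\Psi(z)|\ge c_q(M/2)^q-CM^q/L$. Let $n\to\infty$ and then $L\to\infty$ in (3.3). The result is
$$\limsup\frac{(M/2)^{q\alpha}}{\log n}\le\frac{2\alpha\gamma}{\pi c_q^{\alpha}} .$$
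The right side equals $2/((2q-1)\pi)$ in Case 1 and $4/(3\pi^2)$ in Case 2. These are the required bounds. ∎

For the lower bounds we construct nearly exact solutions. Fix a small $\varepsilon>0$. We write $O(n^{-\infty})$ for a quantity which is uniformly $O(n^{-k})$ for every $k$.

Call a smooth zero-free function $U$ on $\mathbb T$, depending on $n$, *slow* if $|U|\le n$ and the derivatives of $\log U$ of each order $k\ge1$ are $O(n^{(1-\varepsilon/2)k})$. Let $\Pi U=\sum_{k\ge0}\widehat U(k)e^{ikx}$.

**LEMMA 5.** *Let $U$ be slow, and put $\theta=nx-\arg U$. Let $\sigma$ be a fixed even probability measure on $\mathbb T$, with Fourier coefficients $\sigma_j$. Then, for large $n$, $\sigma[U]=|U|\sum_j\sigma_je^{ij\theta}$ is a positive measure, and*
$$S_n\sigma[U]=|U|+2\sigma_1\operatorname{Re}(e^{-inx}\,\Pi U)+O(n^{-\infty}).$$

*Proof.* We have $\theta'=n(1+o(1))$, and $\sigma[U]$ is $|U|$ times the pullback of $\sigma$ by $\theta$. The terms $j=0,\pm1$ give the stated expression, because the Fourier series of $U$ and $|U|$ have tails $O(n^{-\infty})$ beyond frequency $n$.

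If $|j|\ge2$ and $|l|\le n$, the phase $j\theta-lx$ has derivative at least $|j|n/4$ in modulus. Each integration by parts in $\int|U|e^{i(j\theta-lx)}$ then gains a factor $O(|j|^{-1}n^{-\varepsilon/2})$. Summing over $j$ and $l$ completes the proof. ∎

When $\sigma$ is the unit mass at $0$, we write $\mu[U]$ for $\sigma[U]$. This measure is supported on the $O(n)$ points where $Ue^{-inx}>0$.

Both constructions use the function
$$W(z)=\varepsilon^{-1}\log(1+\varepsilon^2Z),\qquad Z=\Big(\frac{1+rz}{1-rz}\Big)^{\varepsilon},\qquad r=1-n^{\varepsilon-1}.$$
It is univalent on $|z|<1/r$, and $W=\varepsilon\int_0^1Z(1+t\varepsilon^2Z)^{-1}dt$. From these formulas,

$$|\arg W|\le\varepsilon\pi/2,\qquad|\operatorname{Im}W|\le\pi/2,\qquad0<W(0)\le\varepsilon,\qquad W(1)\sim(1-\varepsilon)\log n. \tag{3.4}$$

On the circle, $W=O(\log n)$. Cauchy's estimates for $\log W$, whose imaginary part is bounded, show that $W(e^{ix})$ is slow.

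**LEMMA 6.** *Let $1<q<\infty$, $\lambda=(q-1)/q$ and $J=3q+7$. For large $n$ there are a nonnegative $h\in\mathcal T_n$ and a set $\Sigma$ of $O(n)$ points with the following properties.*

(a) $\|h\|=O(\log^2n)$ *and* $h(0)\sim4(1+\lambda)^{-1/q}(1-\varepsilon)^2\log^2n$.

(b) *On $\Sigma$ we have* $h\le b:=(1+\lambda)^{-1/q}(2q-1)^2\pi^2+C\varepsilon$.

(c) *Let $f$ and $v$ be continuous, with $\|f\|_q\le n^{-J}$, $v\le h$, and $v=h$ on $\Sigma$. Then the solution $h^*$ of (1.1) satisfies $\|h^*-h\|=o(1)$.*

*Proof.* Put $P=W^{2q}-W(0)^{2q}$. For small $\varepsilon$, this function is univalent on $|z|<1/r$, and $P(0)=0$. The distortion theorem gives $|zP'/P|\le(1+r|z|)/(1-r|z|)$. By Cauchy's estimates, the $k$th derivative of $\log P(e^{ix})$ is $O(n^{(1-\varepsilon)k})$.

Since $\lambda<1$, the map $\beta\mapsto\arg(\lambda+e^{i\beta})$ is an odd diffeomorphism of $\mathbb T$. Define $\beta(x)$ by $\arg(\lambda+e^{i\beta})=\arg P(e^{ix})$, and set
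$$\ell=\log|\lambda+e^{i\beta}|,\qquad A=(P/z)^{1/q}\exp\big(-(\ell+i\tilde\ell)/q\big).$$
Then $A$ extends to a zero-free analytic function in the disk. On the circle $|A|=O(\log^2n)$, and

$$P=|A|^q(\lambda+e^{i\beta}). \tag{3.5}$$

Both $A$ and $e^{i\beta}$ are slow. For the factor containing $\tilde\ell$, apply the elementary bound $\|\tilde\varphi\|\le C(\|\varphi\|\log n+\|\varphi'\|/n)$ to the derivatives of $\ell$.

Now put
$$h_0=2|A|+2\operatorname{Re}(Ae^{-inx})\ge0,\qquad U=2^{q-1}c_{q-1}|A|^{q-2}A,\qquad \mu=\mu[-Ue^{-i\beta}].$$
Then $h_0^{q-1}=\sigma[U]$, where $\sigma=(1+\cos t)^{q-1}/c_{q-1}$. Here $\sigma_1=c_q/c_{q-1}-1=\lambda$. By (3.5), $U(\lambda+e^{-i\beta})$ is a constant multiple of $\overline{P/A}$, which has only negative frequencies. Lemma 5 therefore gives

$$S_n(h_0^{q-1}-\mu)=O(n^{-\infty}). \tag{3.6}$$

As $A$ is analytic and slow, $h_0-S_nh_0=O(n^{-\infty})$. Let $h=S_nh_0+n^{-J}$, so that $h_0\le h\le h_0+2n^{-J}$. Let $\Sigma$ be the support of $\mu$.

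For (a), note that $\ell$ is even, so $\tilde\ell(0)=0$. Also $\beta(0)=0$. Thus $h_0(0)=4(P(1)/(1+\lambda))^{1/q}$, and (3.4) applies.

For (b), on $\Sigma$ we have $Ae^{-inx}=-|A|e^{i\beta}$, and so $h_0=2|A|(1-\cos\beta)$. Where $|W|\le\sqrt\varepsilon$, this is at most $C\varepsilon$. Elsewhere (3.4) and (3.5) give, up to factors $1+O(\varepsilon)$,
$$|A|=(1+\lambda)^{-1/q}|W|^2,\qquad \beta=(1+\lambda)\,2q\arg W=2(2q-1)\arg W,\qquad |W|\arg W=\operatorname{Im}W .$$
Since $h_0\le|A|\beta^2$ and $|\operatorname{Im}W|\le\pi/2$, (b) follows.

For (c), $h$ is admissible, so
$$\|h^*\|_q\le\|h\|_q+2\|f\|_q\le\|h_0\|_q+4n^{-J}.$$
Since $h^*\ge h$ on $\Sigma$, (3.6) gives $\int h_0^{q-1}(h^*-h)\ge-O(n^{-\infty})$. Also $\|h_0\|_q\ge c/n$, by (a) and Nikolskii's inequality. Hölder's inequality now yields
$$\|(h^*+h_0)/2\|_q\ge\|h_0\|_q-O(n^{-\infty}).$$
By Clarkson's inequalities, the modulus of convexity of $L_q$ has power type $\max(q,2)$. Hence $\|h^*-h_0\|_q=O(n^{-2})$, and Nikolskii's inequality gives (c). ∎

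*Proof of the lower bounds in Theorem 2.* First let $q>1$. Apply Lemma 6 with

$$v=f=\min\big\{h,\ b\,(1-n^{qJ+2}\operatorname{dist}(x,\Sigma))_+\big\}. \tag{3.7}$$

Then $0\le f\le b$, and $\|f\|_q\le n^{-J}$ for large $n$. The function $2f/b-1$ has norm at most $1$, and its one-sided approximation at $0$ is $2h(0)/b+O(1)$. Letting $\varepsilon\to0$ gives the lower bound for $\Lambda_n^{(q)}$.

Next let $q=1$. The Lebesgue constant of interpolation at the $(n+1)$st roots of unity is asymptotic to $(2/\pi)\log n$ [7]. So there is an algebraic polynomial $p$ of degree at most $n$, unimodular at these roots, whose maximum modulus on the circle is asymptotic to $(2/\pi)\log n$.

Put $h=2|p(e^{ix})|^2$ and $f=\min(h,2)$. The equal-weight quadrature rule at these nodes is exact on $\mathcal T_n$. Hence every $\phi\in\mathcal T_n$ with $\phi\ge f$ has $\int\phi\ge2=\int h$. Thus $h-1$ is a best one-sided approximation to $f-1$, and $\|h-1\|\sim(8/\pi^2)\log^2n$.

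Finally consider positive approximation. Put
$$h_0=2|W|+2\operatorname{Re}(We^{-inx}),\qquad \mu=\mu[-2W],$$
$$f=3\pi(\operatorname{Im}W)\operatorname{sgn}\sin nx+6W(0)\cos nx .$$
Then $h_0\ge0$, and $h_0=0$ on the support of $\mu$. By Lemma 5 and the Fourier series of $\operatorname{sgn}\sin nx$, both $S_n(h_0-\mu)$ and $S_nf$ equal $6\operatorname{Re}(We^{-inx})+O(n^{-\infty})$.

Let $h=S_nh_0+n^{-4}$, which is nonnegative, and let $h^*$ be the positive least-squares approximation to $f$. Then
$$\int(h^*-f)(h-h^*)\ge0,\qquad \int(h-f)(h^*-h)=\int(h^*-h)\,d\mu+O(n^{-3})\ge-O(n^{-3}).$$
Adding these gives $\|h^*-h\|_2^2=O(n^{-3})$. Hence $h^*(0)=4W(1)+o(1)$, while $\|f\|\le3\pi^2/2+6\varepsilon$.

Since $h^*$ depends continuously on $f\in L_2$, we may replace $f$ by a Fejér mean of high order to make it continuous. Letting $\varepsilon\to0$ completes the proof of Theorem 2. ∎

One-sided approximation commutes with multiplication by positive constants and with addition of members of $\mathcal T_n$. This gives the following form of Lebesgue's inequality.

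**COROLLARY 3.** *Let $1\le q<\infty$ and $w=1$. For continuous $f$, every best one-sided $L_q$ approximation $h_n$ satisfies*
$$\|f-h_n\|\le\Big(\frac{8}{(2q-1)^2\pi^2}+o(1)\Big)\log^2n\ \min_{h\in\mathcal T_n}\|f-h\| ,$$
*where $o(1)$ is independent of $f$. The constant is best possible.*

We conclude by showing that the term $\eta_n$ in Theorem 1, and the condition on the barriers in Corollary 1, are sharp.

**THEOREM 3.** (Sharpness). *Let $1<q<\infty$, $w=1$ and $u=+\infty$.*

(a) *Let $\Omega$ be any modulus of continuity, and put $t_n=1/(n\log n)$. For every large $n$ there is a barrier $v$, with $\omega(v,t)\le\Omega(t)$ and $0\le v\le\Omega(t_n)$, such that the solution of (1.1) with $f=0$ satisfies*
$$\|g-h_n\|\ge c\,\Omega(t_n)\log^2n .$$

(b) *For each $0<\alpha\le2$ there is a continuous $f$, with $\omega(f,t)=O(\log^{-\alpha}(1/t))$, whose best one-sided approximations satisfy*
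$$\limsup_{n\to\infty}\ \frac{h_n(0)-f(0)}{\log^{2-\alpha}n}>0 .$$

*Proof.* Fix $\varepsilon$ in Lemma 6.

(a) Apply that lemma with $f=0$ and the barrier $v_0=\min(h,b)$. Where $h\le b$ we have $|h'|\le n(2b\|h\|)^{1/2}\le C/t_n$. Hence $\omega(v_0,t)\le C\min(1,t/t_n)$. Since $\Omega(t)\ge\frac12\Omega(t_n)\min(1,t/t_n)$, we may take $v=c\,\Omega(t_n)v_0$.

(b) Let $Q_nf$ denote the best one-sided approximation. For fixed $n$, uniqueness and compactness show that $Q_n$ is continuous on $C(\mathbb T)$. Take a Fejér mean of high order of the function (3.7), and rescale it. For each large $n$ this gives a trigonometric polynomial $f_n$ with
$$\|f_n\|\le1,\qquad\|f_n'\|\le n^{C},\qquad Q_nf_n(0)\ge c\log^2n .$$

Put $f=\sum_k\theta_kf_{n_k}$, where $\theta_k=\log^{-\alpha}n_k$. Choose $n_{k+1}\ge n_k^2$ inductively, so large that two conditions hold:

(i) $f_{n_k}\in\mathcal T_{n_{k+1}}$;

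(ii) the terms after the $k$th change $f$ and $Q_{n_k}f$ by at most $\theta_k$ in norm.

The terms before the $k$th belong to $\mathcal T_{n_k}$ and are reproduced by $Q_{n_k}$. Hence
$$Q_{n_k}f(0)-f(0)\ge\theta_k(c\log^2n_k-3).$$
Finally, $\omega(f,t)\le\sum_k\theta_k\min(2,n_k^Ct)$. The terms with $n_k^C\le t^{-1/2}$ contribute $O(t^{1/2})$. The others decrease geometrically and contribute $O(\log^{-\alpha}(1/t))$. ∎

With $\alpha=2$, part (b) shows that the $o$ in the barrier condition of Corollary 1 cannot be replaced by $O$. With $1<\alpha<2$, it gives a function which passes the Dini–Lipschitz test and whose one-sided least-squares approximations are unbounded.
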